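# Non-Dual Core Imputations of the Constrained $b$-Matching Game: Tight Bounds via Graph Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the constrained bipartite $b$-matching game, each edge can be matched at most once. Vazirani [Vaz22] showed that optimal dual solutions yield core imputations of this game, and asked where the other core imputations come from. We prove the following for this game.

1. An imputation comes from the dual if and only if it stays in the core of every finite cover of the graph. In particular, on forests the dual yields the whole core.
2. If some maximum weight $b$-matching has cycle rank $k$, then every non-dual imputation is blocked in a cover of degree at most $2^{k+1}$. This bound is attained for every $k$, with $4k+5$ agents, capacities at most 3 and integer weights at most 6.
3. With $n$ agents and capacities at most $B$, the worst-case degree is 2 for $B=2$, and $B^{\Theta(n)}$ for $3\le B\le n/2$.
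4. Deciding whether an imputation comes from the dual is P-complete. It remains P-hard for core imputations on graphs of maximum degree 3.

## 1 Introduction

By the theorem of Shapley and Shubik [SS71], the core of the assignment game is the set of optimal solutions of a dual LP. Vazirani [Vaz22] examined how much of this survives when agent $i$ can be matched up to $b_i$ times. For an instance $I$, he derived from the optimal dual solutions a subset $D(I)$ of the core $C(I)$; we call its members *dual imputations*. His main open problem asks for a structure that accounts for $C(I)\setminus D(I)$. He also observed that membership in $D(I)$ is in P.

We study the constrained version of the game and address three questions.

1. What distinguishes dual imputations from the rest of the core?
2. How long can a non-dual imputation escape this distinction?
3. Is there a simpler test for dual imputations than solving a linear program?

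The tennis setting used in [Vaz22] suggests an answer to the first question. A club forms mixed doubles teams. Player $i$ can join at most $b_i$ teams, and no team plays twice. Now suppose there are $r$ copies of each player. For every eligible team $ij$, the copies of $i$ are paired off with the copies of $j$ in some way. The result is an *$r$-cover* of the graph. Each player sees the same options as before, and the total worth is exactly $r$ times the original.

However, a coalition can now go around a cycle of the graph and arrive at a different copy of the player it started from. Such a coalition may block an imputation that was in the core. We show that the non-dual imputations are exactly those blocked in some cover (Theorem 1). Thus non-dual core imputations owe their existence to cycles. This also shows that the example given for the constrained game in [Vaz22], which is a path, needs correction (Remark 1).

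The second question becomes: how large must $r$ be? Our main result answers it exactly. The governing parameter is the cycle rank $k$ of an optimal $b$-matching, regardless of how many cycles the graph itself has. Degree $2^{k+1}$ always suffices (Theorem 2), and for every $k$ there is a game in which no smaller degree does (Theorem 3). In these games, every description of $D(I)$ by integer inequalities in the profits needs exponentially large coefficients, although the core is defined by $0/1$ inequalities. The exponential behavior starts at capacity 3, since double covers suffice for capacities at most 2 (Theorem 4).

For the third question, we reduce general LP feasibility to deciding whether a given core imputation is dual (Theorem 5).

All this is in contrast with the unconstrained game, in which edges can be matched repeatedly. There, constant $b$ implies $C(I)=D(I)$ [Vaz22], and membership in $D(I)$ is checked one edge at a time. Our exponential lower bound and our hardness result hold even for $b\equiv3$.

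## 2 Related Works

The constrained game is the multiple partners game of Sotomayor [Sot92], who showed that its pairwise stable payoffs lie in the core. Biró et al. [BKPW18] related these payoffs to optimal dual solutions. They also showed that core membership is in P for $b\le2$ (see also [SV25]) and is co-NP-complete for $b\equiv3$. Gangam et al. [GTV25] proved co-NP-completeness for the unconstrained game. For that game, [GGSV24] gives combinatorial algorithms for finding equitable dual imputations.

Shrinking the core by copying agents is a classical idea [DS63]. Owen [Owe75] showed that the cores of replicated linear production games converge to the set of dual payoffs, and Samet and Zemel [SZ84] characterized when the convergence is finite. For a generalized assignment game, Massó and Neme [MN10] proved convergence and showed that no fixed number of replicas works for all markets.

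Ordinary replication lets every copy of $i$ team up with every copy of $j$. In the unconstrained game, $\max_i b_i$ such replicas suffice: if an imputation $y$ has $y_i/b_i+y_j/b_j<w_{ij}$, then $b_j$ copies of $i$ and $b_i$ copies of $j$ block it. In the constrained game, this kind of replication changes the worth per copy. For example, doubling a single edge with $b\equiv2$ multiplies its worth by four. Covers avoid this problem. We know of no earlier bounds on the degree of the covers needed for this game.

Theorem 1 adapts known ideas. One is Aubin's fractional coalitions [Aub81]. The other is the correspondence between points of a local LP relaxation and configurations in finite covers, due to Vontobel and Koetter [VK05] in coding theory. Expressing a general LP by additions and halvings, as we do in Section 6, is also a known technique; see Itai [Ita78] and Průša and Werner [PW15].

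## 3 The Core of the Constrained Game and Its Covers

### 3.1 Definitions and Preliminary Facts

An instance $I$ consists of a simple bipartite graph $G=(U,V,E)$, weights $w:E\to\mathbb R_+$, and positive integer capacities $b_i$ for the agents $i\in N=U\cup V$. Let $n=|N|$. A *$b$-matching* is a set of edges containing at most $b_i$ edges at each $i$. A *half-edge* at $i$ is a pair $(i,e)$ with $i\in e$. For $x\in\mathbb R^E$, write $x(i)=\sum_{e\ni i}x_e$.

**Definition 1.** The *worth* $p(S)$ of $S\subseteq N$ is the maximum weight of a $b$-matching in $G[S]$. An *imputation* is a vector $y\in\mathbb R_+^N$ with $y(N)=p(N)$. A coalition $S$ *blocks* $y$ if $y(S)<p(S)$. The *core* $C(I)$ is the set of imputations that no coalition blocks.

By total unimodularity, $p(N)$ is the optimal value of
$$\max\{w\cdot x:\ x(i)\le b_i\ \ \forall i,\ \ 0\le x_e\le1\ \ \forall e\}.$$
It is therefore also the optimal value of the dual LP
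$$\min\Big\{\sum_i b_iu_i+\sum_e z_e:\ u_i+u_j+z_e\ge w_e\ \ \forall e=ij,\ \ u,z\ge0\Big\}.\tag{1}$$

**Definition 2** ([Vaz22])**.** An imputation $y$ is *dual* if there are an optimal solution $(u,z)$ of (1) and non-negative splittings $z_e=z_{i,e}+z_{j,e}$, for $e=ij$, such that
$$y_i=b_iu_i+\sum_{e\ni i}z_{i,e}\qquad\forall i\in N.$$
The set of dual imputations is denoted by $D(I)$.

**Definition 3.** An *$r$-cover* of $I$, or a cover of *degree* $r$, has $r$ copies of each agent. For each $ij\in E$, it has a perfect matching between the copies of $i$ and the copies of $j$. Weights and capacities are inherited from $I$. The *lift* of $y$ pays $y_i$ to each copy of $i$.

Optimal primal and dual solutions lift to feasible solutions of value $r\,p(N)$. Hence every $r$-cover has worth $r\,p(N)$, and the lift of an imputation is an imputation.

**Definition 4.** The *blocking degree* $\kappa(y)$ of an imputation $y$ is the least $r$ such that the lift of $y$ is blocked in some $r$-cover. If there is no such $r$, then $\kappa(y)=\infty$.

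Thus $y\in C(I)$ if and only if $\kappa(y)\ge2$. We will work with the pointed rational cone
$$K=\{(\lambda,x)\in\mathbb R_+^N\times\mathbb R_+^E:\ x_e\le\lambda_i\ \ \forall (i,e),\quad x(i)\le b_i\lambda_i\ \ \forall i\}.$$
Given $y$, the *excess* of $(\lambda,x)$ is $w\cdot x-y\cdot\lambda$.

We use standard facts on polyhedra and totally unimodular (TU) matrices; see [Sch86]. In particular, the incidence matrix of a bipartite graph is TU. So is the matrix whose rows are the signed fundamental cycles of a digraph with respect to a spanning forest.

### 3.2 The first question: Origins of non-dual core imputations

**Lemma 1.** The lift of $y$ is blocked in some $r$-cover if and only if $K$ has an integer point of positive excess with $\lambda_i\le r$ for all $i$.

*Proof.* $(\Rightarrow)$ Take a blocking coalition and an optimal $b$-matching in it. Let $\lambda_i$ count the copies of $i$ in the coalition, and let $x_e$ count the matched copies of $e$.

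$(\Leftarrow)$ Choose $\lambda_i$ copies of each $i$. List the edges at $i$, writing each $e$ consecutively $x_e$ times, and deal this list cyclically to the chosen copies. No copy receives an edge twice, since $x_e\le\lambda_i$. No copy receives more than $b_i$ edges, since $x(i)\le b_i\lambda_i$.

For $e=ij$, match the $x_e$ copies of $i$ that received $e$ with the $x_e$ copies of $j$ that did. Extend this to a perfect matching between all copies of $i$ and $j$. In the resulting cover, the chosen copies are paid $y\cdot\lambda$ and have worth at least $w\cdot x$. ∎

**Lemma 2.** An imputation $y$ is dual if and only if no point of $K$ has positive excess.

*Proof.* By Farkas' Lemma, the excess is non-positive on $K$ if and only if there are multipliers $u_i,z_{i,e}\ge0$ with
$$u_i+u_j+z_{i,e}+z_{j,e}\ge w_e\quad\forall e=ij,\qquad b_iu_i+\sum_{e\ni i}z_{i,e}\le y_i\quad\forall i.$$
A dual imputation has such multipliers. Conversely, such multipliers give a feasible solution of (1) of value at most $y(N)=p(N)$. This solution is therefore optimal, and all inequalities of the second kind are tight. ∎

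**Theorem 1.** For every imputation $y$: $\quad y\in D(I)\iff\kappa(y)=\infty$.

*Proof.* If the excess is positive somewhere on $K$, it is positive on an extreme ray, and every extreme ray contains a non-zero integer point. Now apply Lemmas 1 and 2. ∎

**Corollary 1.** If $G$ is a forest, then $C(I)=D(I)$.

*Proof.* A cover of a forest consists of disjoint copies of it. If a coalition blocks in the cover, then its part in one of these copies blocks as well. ∎

**Remark 1.** The example in [Vaz22] has agents $u_1,u_2,v_1,v_2$ with capacities $2,1,2,1$. Its edges $u_1v_1,u_1v_2,u_2v_2$ have weights $1,3,1$. For the constrained game, $(1,0,0,3)$ and $(0,0,1,3)$ are stated there to be non-dual. Both are in fact dual: put dual value 3 on $v_2$, value 1 on the edge $u_1v_1$, and 0 elsewhere, and give the edge value to either endpoint. The assertion that non-dual core imputations exist is still correct; see Example 1.

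## 4 The Second Question: The Degree of a Blocking Cover

The *cycle rank* of $M\subseteq E$ is $|M|-n+c$, where $c$ is the number of components of $(N,M)$.

### 4.1 The upper bound

**Theorem 2.** Suppose $I$ has a maximum weight $b$-matching $M$ of cycle rank $k$. Then $\kappa(y)\le2^{k+1}$ for every imputation $y\notin D(I)$.

*Proof.* We describe points of $K$ by how they deviate from $M$, choose an extreme deviation, and bound it by counting terms in a determinant.

**Normalization.** To each agent $i$, attach $b_i-\deg_M(i)$ new leaves of capacity 1 and profit 0, using edges of weight 0. Add these edges to $M$. The cycle rank is unchanged. Points of the old cone extend by zeros to the new cone, and points of the new cone restrict to the old one; both operations preserve the excess. So we may assume $\deg_M(i)=b_i$ for all $i$.

We may also assume that each component of $(N,M)$ is paid exactly the weight of its $M$-edges. Otherwise, since $y(N)=w(M)$, some component is paid less, and $\kappa(y)=1$.

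**Deviations.** Let $H$ be the digraph with node set $N\cup M$ and an arc from $i$ to $e$ for each half-edge $(i,e)$ of $M$. It is a subdivision of $(N,M)$, so it has $k$ fundamental cycles with respect to a fixed spanning forest.

A *deviation* consists of non-negative numbers $\delta_h$ for the arcs $h$ of $H$, $\xi_f$ for $f\in E\setminus M$, and $\sigma_i$ for $i\in N$. They must satisfy two groups of equations.

- *Cycle rows:* the signed sum of $\delta$ around each fundamental cycle is zero.
- *Agent rows:* $\sum_{h\text{ at }i}\delta_h-\sum_{f\ni i}\xi_f-\sigma_i=0$ for each $i$.

The cycle rows say that $\delta_{(i,e)}=\pi_i-\pi_e$ for a potential $\pi$ on the nodes of $H$. Define the *gain* of the deviation to be
$$\sum_{e\in M}w_e\pi_e+\sum_{f\notin M}w_f\xi_f-\sum_iy_i\pi_i .$$
By the normalization, adding a constant to $\pi$ on a component of $H$ leaves the gain unchanged. So the gain is a linear function of the deviation.

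A point $(\lambda,x)\in K$ gives a deviation via $\pi_i=\lambda_i$, $\pi_e=x_e$, $\xi_f=x_f$ and $\sigma_i=b_i\lambda_i-x(i)$. Its gain equals the excess. By Lemma 2, some extreme ray of the cone of deviations therefore has positive gain. Let $J$ be the support of this ray. Restricted to the columns in $J$, the system has a one-dimensional kernel, spanned by a positive vector.

**The support.** Let $N'$ be the set of agents at which some $\delta_h$ is positive on the ray. The rows of all other agents vanish on $J$. Let $\Gamma$ be the graph on $N'$ formed by the edges $f$ with $\xi_f>0$. It is a forest: a cycle would be even, and alternating signs on it would give a second kernel vector.

Call the $\delta$- and $\sigma$-columns in $J$ *local*. Each is non-zero in exactly one agent row. Suppose $\Gamma$ has $q$ components, and let $m_T\ge1$ be the number of local columns at agents of component $T$. Then
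$$|J|=\sum_Tm_T+|N'|-q.$$

The rows of the agents in $N'$ are independent on $J$, since each has a local column. Add cycle rows to them to obtain a matrix $A$ with $|J|-1$ independent rows and column set $J$. The number of rows added is $\sum_Tm_T-q-1$, and it is at most $k$. Hence
$$\sum_T(m_T-1)\le k+1.\tag{2}$$

The signed maximal minors of $A$, with a suitable overall sign, form a positive integer vector on our ray. From now on $(\delta,\xi,\sigma)$ denotes this vector, and $\pi$ denotes an integer potential for it.

**Claim 1.** If $\alpha,\beta$ are nodes in the same component of $H$, then $|\pi_\alpha-\pi_\beta|\le\prod_Tm_T$.

Append to $A$ the signed incidence row of the path between $\alpha$ and $\beta$ in the spanning forest. The determinant of the resulting square matrix is $\pm(\pi_\alpha-\pi_\beta)$. Take its Laplace expansion along the agent rows.

The agent rows form a TU matrix, since $G$ is bipartite. The remaining rows also form a TU matrix, since the path row comes from the fundamental cycle of an extra arc joining $\alpha$ and $\beta$. So every term of the expansion is $0$ or $\pm1$.

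The remaining rows vanish on the $\xi$-columns. A non-zero term must therefore assign to the agent rows all $|N'|-q$ of the $\xi$-columns, together with $q$ local columns. Each tree $T$ has one more agent than it has edges, so it must supply exactly one of these local columns. There are $\prod_Tm_T$ such choices, which proves the claim.

**Claim 2.** If $f$ is an edge of $\Gamma$ at $i$, and $\alpha$ is a node in the component of $H$ containing $i$, then $\pi_\alpha-\pi_i+\xi_f\le2^{k+1}$.

Deleting $f$ splits its tree $T$ into two parts. Let the part containing $i$ have $a$ local columns, and let the other part have $a'$, so that $m_T=a+a'$. Put $P=\prod_{T'\ne T}m_{T'}$.

Up to sign, $\xi_f$ is the determinant of $A$ with the column of $f$ deleted. Expand it as in Claim 1. A non-zero term now takes one local column from each component of $\Gamma-f$. Hence $\xi_f\le aa'P$.

At most $a$ of the values $\delta_h$ at $i$ are positive, and they sum to at least $\xi_f$. So $\delta_{(i,e)}\ge\xi_f/a$ for some $e\in M$. Using Claim 1,
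$$\begin{aligned}\pi_\alpha-\pi_i+\xi_f&=(\pi_\alpha-\pi_e)+(\xi_f-\delta_{(i,e)})\\&\le(a+a')P+(1-1/a)\,aa'P\;=\;a(a'+1)P.\end{aligned}$$
Since $m\le2^{m-1}$ for every positive integer $m$, we have $a(a'+1)\le2^{m_T-1}$. The same inequality, applied to the factors of $P$, and (2) now give the claim.

**Returning to $K$.** Let $r=2^{k+1}$. Shift $\pi$ so that its maximum on each component of $H$ is $r$. Claim 1 and (2) give $\pi\ge0$. Claim 2 gives $\xi_f\le\pi_i$ for each edge $f$ of $\Gamma$ at $i$.

Set $\lambda_i=\pi_i$, $x_e=\pi_e$ for $e\in M$, and $x_f=\xi_f$ for $f\notin M$. For a half-edge $(i,e)$ of $M$ we have $x_e\le\lambda_i$, because $\delta\ge0$. Also $x(i)=b_i\lambda_i-\sigma_i\le b_i\lambda_i$. So $(\lambda,x)$ is an integer point of $K$ with $\lambda\le r$. Its excess is the gain, which is positive. Lemma 1 completes the proof. ∎

### 4.2 Building games from constraints on transfers

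All our constructions start from a $b$-matching along which money can be passed. Unmatched edges are then used to constrain these payments.

**Definition 5.** A *blueprint* consists of:

- a bipartite graph $(N,M)$ without isolated vertices, some of whose half-edges are *marked*;
- a set $L$ of *links*, each joining two non-adjacent vertices on opposite sides, both of which have a marked half-edge;
- a *threshold* $\gamma_f\in\{0,1\}$ for each link $f$.

A *transfer* $\varphi$ assigns reals to the half-edges of $M$, with $\varphi_{i,e}+\varphi_{j,e}=0$ for $e=ij$. Here $\varphi_{i,e}$ is the amount that $i$ receives along $e$. The *net receipt* of $i$ is $\partial\varphi_i=\sum_e\varphi_{i,e}$, and $\varphi$ is a *circulation* if $\partial\varphi=0$. A transfer is *admissible* if
$$\varphi_h+\varphi_{h'}\ge\gamma_f$$
for every link $f=ij$, every marked $h$ at $i$ and every marked $h'$ at $j$.

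**Definition 6.** Given a blueprint, let $\theta_h=1$ for marked half-edges of $M$ and $\theta_h=3$ for the others. The *game $I$ of the blueprint* has edge set $M\cup L$ and capacities $b_i=\deg_M(i)$. Its weights are $w_e=\theta_{i,e}+\theta_{j,e}$ for $e=ij\in M$, and $w_f=2+\gamma_f$ for $f\in L$. Its *base vector* is given by $y_i=\sum_{h\text{ at }i}\theta_h$.

All weights lie in $\{2,3,4,6\}$, and $y$ is integral.

**Lemma 3.** Suppose $\varphi$ is an admissible transfer with all entries in $[-1,1]$. Then $M$ is a maximum weight $b$-matching, $y$ is an imputation, and the following hold.

1. $y+\partial\varphi\in D(I)$.
2. If $y\in D(I)$, then there is an admissible circulation.
3. If $\partial\varphi$ has exactly one positive entry, equal to $\varepsilon$, then $\kappa(y)\ge1/\varepsilon$.

*Proof.* Let $s_h=\theta_h+\varphi_h$. This lies in $[0,2]$ if $h$ is marked, and in $[2,4]$ otherwise. Put $u_i=\min_{h\text{ at }i}s_h$. Put $z_{i,e}=s_{i,e}-u_i$ on $M$, and $z=0$ on links.

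The constraints of (1) are tight on $M$. At an endpoint of a link $f=ij$, the minimum is attained at a marked half-edge. Admissibility therefore gives $u_i+u_j\ge2+\gamma_f$, so the solution is feasible. Moreover,
$$b_iu_i+\sum_ez_{i,e}=y_i+\partial\varphi_i,$$
and these numbers sum to $y(N)=w(M)$. Hence $M$ and $(u,z)$ are both optimal. This proves the opening assertions and part 1.

For part 2, take the dual solution and the splitting that yield $y$. By complementary slackness with $M$, the constraints on $M$ are tight and $z$ vanishes on links. So $\varphi'_{i,e}=u_i+z_{i,e}-\theta_{i,e}$ is a circulation. For marked $h,h'$ at the two ends of a link $f=ij$, we have $\varphi'_h+\varphi'_{h'}\ge u_i+u_j-2\ge\gamma_f$.

For part 3, let $(\lambda,x)$ be an integer point of $K$ with $\lambda\le r<1/\varepsilon$. By part 1 and Lemma 2,
$$w\cdot x-y\cdot\lambda\le\partial\varphi\cdot\lambda\le\varepsilon r<1.$$
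The left side is an integer, so it is at most 0. Now apply Lemma 1. ∎

### 4.3 The lower bound

**Theorem 3.** For every $k\ge0$ there is a game $I_k$ with $4k+5$ agents, maximum degree at most 4, capacities at most 3 and integer weights at most 6, which has

- a maximum weight $b$-matching of cycle rank $k$, and
- an integral core imputation $y$ with $\kappa(y)=2^{k+1}$.

*Proof.* The graph $M$ is a ladder. Its rails are the paths $a_0a_1\cdots a_{k+1}$ and $c_0c_1\cdots c_k$. For $0\le j\le k$, its $j$-th rung is a path $a_jq_jq'_jc_j$. This graph is connected and bipartite, with $4k+5$ vertices and $5k+4$ edges, so its cycle rank is $k$.

For $0\le j\le k$, mark the half-edge at $a_j$ leading to $a_{j+1}$ and the half-edge at $c_j$ leading to $q'_j$. Add the link $a_jc_j$. Its threshold is 1 if $j=0$, and 0 otherwise.

Consider a transfer with net receipts $-\varepsilon$ at $a_{k+1}$, $+\varepsilon$ at $c_k$, and zero elsewhere. Let $t_{j+1}$ be the amount sent from $a_{j+1}$ to $a_j$, and put $t_0=0$. Then $t_{k+1}=\varepsilon$, and the $j$-th rung delivers $t_{j+1}-t_j$ to $c_j$. Conversely, any choice of $t_1,\dots,t_{k+1}$ gives such a transfer, with $c_{j-1}$ sending $t_j$ to $c_j$ for $1\le j\le k$.

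The $j$-th link constrains $t_{j+1}+(t_{j+1}-t_j)$. So the transfer is admissible if and only if
$$2t_1\ge1,\qquad 2t_{j+1}\ge t_j\quad(1\le j\le k).$$
These inequalities force $\varepsilon\ge2^{-(k+1)}$. Equality is attained by $t_j=2^{-j}$, $1\le j\le k+1$, and this transfer has entries in $[-1,1]$.

By Lemma 3, $M$ is optimal and the base vector satisfies $\kappa(y)\ge2^{k+1}$. In particular, $y$ is in the core. There is no admissible circulation, so $y\notin D(I_k)$. Theorem 2 now gives $\kappa(y)=2^{k+1}$. ∎

**Example 1.** The game $I_0$ consists of the path $a_1a_0q_0q_0'c_0$, with weights $4,6,6,4$, and the edge $a_0c_0$ of weight 3. Along the path, the capacities are $1,2,2,2,1$ and the core imputation is $y=(3,4,6,6,1)$. In the connected double cover, $c_0a_0q_0q_0'c_0$ becomes a path between two different copies of $c_0$. This coalition earns 19 but is paid 18.

The next corollary shows that the exponential is a property of $D(I)$ itself, and does not depend on our use of covers.

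**Corollary 2.** Let $\mu$ be an integer vector such that an inequality $\mu\cdot y'\ge\nu$ holds for all $y'\in D(I_k)$ but fails for $y$. Then $\mu_{c_k}-\mu_{a_{k+1}}\ge2^{k+1}$.

*Proof.* Written in the variables $u_i,z_{i,e}$, the constraints of (1) have a TU matrix and an integer right-hand side. So their optimal face is an integral polytope, and so is its image $D(I_k)$. The minimum of $\mu\cdot y'$ over $D(I_k)$ is thus an integer, and it is at least $\mu\cdot y+1$. Apply this to $y'=y+\partial\varphi$, where $\varphi$ is the transfer with $\varepsilon=2^{-(k+1)}$. ∎

## 5 The Role of the Capacities

If $b\equiv1$, then $C(I)=D(I)$ by [SS71]. The next theorem treats larger capacities.

**Theorem 4.** Consider games with at most $n$ agents and capacities at most $B$.

1. If $B=2$, every non-dual imputation has $\kappa(y)\le2$. This is attained by $I_0$.
2. Every non-dual imputation has $\kappa(y)\le(3B+2)^n$.
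3. If $B\ge3$ and $n\ge B+8$, some such game has a non-dual core imputation with $\kappa(y)\ge(B-1)^{\lfloor(n-B-3)/5\rfloor}$.

*Proof.* For parts 1 and 2, let $(\lambda,x)$ span an extreme ray of $K$ of positive excess. Since $y\ge0$, we have $x\neq0$. By Lemma 1, it suffices to find a small non-zero integer point on this ray.

**Part 1.** Define $\psi_i(x)=\max\{\max_{e\ni i}x_e,\ x(i)/b_i\}$. Extremality gives $\lambda=\psi(x)$.

Call $i$ *balanced* if $b_i=2$ and some edge at $i$ has value $x(i)/2>0$. Fix one such edge $e_i$. Let $\mathcal L$ be the space of vectors $x'$ that vanish outside the support of $x$ and satisfy $x'_{e_i}=x'(i)/2$ at every balanced $i$.

On $\mathcal L$, the map $\psi$ is linear near $x$. Indeed, it equals $x'_{e_i}$ at a balanced agent and $x'(i)$ at an agent of capacity 1. At any other agent with $x(i)>0$, a single term attains the maximum strictly. By extremality, $\mathcal L$ is therefore the line spanned by $x$.

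Build a digraph whose nodes are the two orientations of each edge in the support of $x$, plus an extra node $*$. It has the following arcs.

- An edge entering a balanced agent $i$ points to an edge leaving $i$ whenever exactly one of the two is an orientation of $e_i$.
- Each edge entering an unbalanced agent points to $*$, and $*$ points to each edge leaving an unbalanced agent.

Every oriented edge has an outgoing arc, and so does $*$ if it has an incoming one. So there is a simple directed cycle. Let $x'_e\in\{0,1,2\}$ count the orientations of $e$ on it. Each passage through a balanced agent $i$ uses $e_i$ and one other edge. Hence $x'\in\mathcal L$, and $x'$ is a positive multiple of $x$.

At a balanced agent, $\psi_i(x')=x'_{e_i}\le2$. At an unbalanced agent, $x'(i)\le2$, since the cycle visits $*$ at most once; therefore $\psi_i(x')\in\{0,1,2\}$. So $(\psi(x'),x')$ is the required point.

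**Part 2.** At each agent $i$, at most $b_i$ edges satisfy $x_e=\lambda_i>0$. The edges $e=ij$ with $0<x_e<\min(\lambda_i,\lambda_j)$ form a forest, since an alternating perturbation on a cycle would contradict extremality. So the support of $x$ has at most $(B+1)n$ edges. Let $d_i$ be the number of these edges at $i$.

The tight constraints determine the ray. Delete the variables that are zero, and identify variables joined by a tight constraint $x_e=\lambda_i$. Only capacity equations remain. The equation of agent $i$, if present, has integer coefficients of total absolute value at most $b_i+d_i$. By Cramer's rule and the AM–GM inequality, the ray has a non-zero integer point with entries at most
$$\prod_i(b_i+d_i)\le\big(B+2(B+1)\big)^n.$$

**Part 3.** Let $m=\lfloor(n-B-3)/5\rfloor\ge1$. The graph $M$ has a path $g_jc_ja_j$ for each $1\le j\le m$, and two isolated edges $g_0c_0$ and $c_{m+1}a_{m+1}$.

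Divide $\{1,\dots,m\}$ into as few groups of size at most $\lfloor B/2\rfloor$ as possible. For each group, add $B-1$ *hubs*, each adjacent to $g_j$ and $a_j$ for all $j$ in the group. The hubs and the $c_j$ form one side of the bipartition. All degrees are at most $B$. There are at most $2m+B-1$ hubs, and hence at most $5m+B+3\le n$ vertices.

Mark the following half-edges:

- at $c_j$, for $0\le j\le m$, the one leading to $g_j$;
- at $a_j$, for $1\le j\le m$, all those leading to hubs;
- the single half-edge at $a_{m+1}$.

Add links $c_{j-1}a_j$ for $1\le j\le m+1$. The last has threshold 1 and the others have threshold 0.

Consider an admissible transfer whose net receipts vanish outside $\{g_0,c_0\}$. Let $t_j$ be the amount that $g_j$ sends to $c_j$. For $1\le j\le m$, agent $a_j$ passes a total of $t_j$ to its hubs, and its link allows it to send at most $t_{j-1}$ to each. So $t_j\le(B-1)t_{j-1}$. The last link requires $t_m\ge1$. Thus $t_0>0$, and no circulation is admissible.

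On the other hand, take $t_j=(B-1)^{j-m}$. For $j\ge1$, route this amount from $a_j$ back to $g_j$ in equal parts through the hubs. This transfer is admissible and has entries in $[-1,1]$. Its only positive net receipt is $(B-1)^{-m}$, at $c_0$. Lemma 3 gives $y\notin D(I)$ and $\kappa(y)\ge(B-1)^m\ge2$. ∎

## 6 The Third Question: Recognizing Dual Imputations

**Definition 7.** An *addition system* has non-negative variables, one of which is called $\tau$, and equations of the form $t=t'+t''$. A variable may be repeated within an equation. Every variable other than $\tau$ must occur on the right of an equation whose left side is $\tau$. The system is *feasible* if it has a solution with $\tau=1$; such a solution has all values in $[0,1]$.

Feasibility of a system $At=d$, $t\ge0$ with integer data reduces to this problem in logarithmic space, as follows.

1. Treat constants as multiples of a new variable $o$, and move terms so that both sides of each equation have non-negative coefficients.
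2. Evaluate each side by doublings and additions, following the binary expansions of the coefficients. A variable satisfying $t_0=t_0+t_0$ serves as zero and allows the two sides to be equated.
3. If the original system is feasible, there is a solution with $o=1$ and all values at most $2^Q$, where $Q$ is a fixed polynomial in the input length. Impose $\tau=2^Qo$ by $Q$ doublings.
4. For each variable $t\ne\tau$ introduced so far, add $\tau=t+\bar t$ with a new variable $\bar t$.

**Theorem 5.** From an addition system with $s$ equations, one can construct in logarithmic space a game $I$ and a core imputation $y$ such that
$$y\in D(I)\iff\text{the system is feasible}.$$
The game has $O(s)$ agents, degrees and capacities at most 3, and integer weights at most 6. Consequently, membership in $D(I)$ is P-complete.

*Proof.* We build a blueprint. For each variable, $M$ has an oriented cycle. For each equation, $M$ has two vertices joined by three internally disjoint paths, two oriented one way and the third the opposite way. Call these cycles and paths *wires*. All wires have even length, so $M$ is bipartite.

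A circulation sends a constant value along each wire. The only restriction on these values is that, for each equation, the third path carries the sum of the other two.

At a degree-two vertex of a wire with value $t$, the incoming half-edge has $\varphi=t$ and the outgoing one has $\varphi=-t$. Take two unused, non-adjacent such vertices on opposite sides, mark one half-edge at each, and link them. This imposes an inequality $\pm t\pm t'\ge\gamma$ with signs of our choice. In this way, impose:

- equality between each path and the cycle of its variable, using two links of threshold 0;
- $t+t\ge0$ for each variable $t\ne\tau$;
- $\tau+\tau\ge1$.

Place the two endpoints of the last link in the interior of a subpath of the cycle of $\tau$ that contains no other link endpoint. Wires of total length $O(s)$ suffice, and every vertex has degree at most 3 in $M\cup L$.

Sending $1/2$ along this subpath, and nothing elsewhere, is admissible. By Lemma 3, the base vector $y$ is an imputation with $\kappa(y)\ge2$. So $y$ is in the core whether or not the system is feasible.

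A solution with $\tau=1$ gives an admissible circulation with entries in $[-1,1]$, and then $y\in D(I)$ by part 1 of Lemma 3. Conversely, if $y\in D(I)$, part 2 gives an admissible circulation. Its values form a non-negative solution with $\tau\ge1/2$, which can be rescaled to have $\tau=1$.

Finally, LP feasibility is P-hard [DLR79], and membership in $D(I)$ is an LP of polynomial size. ∎

**Remark 2.** Theorems 3 and 5 also hold with $b\equiv3$, maximum degree at most 4, and a linear number of agents. In the blueprint, attach unmarked pendant $M$-edges to each link endpoint until its $M$-degree is 3. The transfers considered in the proofs vanish on these edges, and the cycle rank is unchanged. Every other agent has capacity equal to its degree in $G$. Raising that capacity to 3 changes neither the worths nor the cone $K$.

## 7 Discussion

For the constrained game, the Shapley–Shubik Theorem holds on forests. On other graphs it is restored by passing to covers of degree $2^{k+1}$, and this degree cannot be lowered for any $k$.

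Our lower bounds concern exact equality with $D(I)$. The imputation of Theorem 3 becomes dual after a transfer of only $2^{-(k+1)}$. It would be interesting to find the best bound on the distance to $D(I)$ of an imputation that survives all covers of degree $r$. We also leave open the exact constant in the exponent of Theorem 4, already for $B=3$.

## References

- [Aub81] J.-P. Aubin. Cooperative fuzzy games. *Mathematics of Operations Research*, 6, 1981.
- [BKPW18] P. Biró, W. Kern, D. Paulusma and P. Wojuteczky. The stable fixtures problem with payments. *Games and Economic Behavior*, 108, 2018.
- [DLR79] D. Dobkin, R. J. Lipton and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8, 1979.
- [DS63] G. Debreu and H. Scarf. A limit theorem on the core of an economy. *International Economic Review*, 4, 1963.
- [GGSV24] R. R. Gangam, N. Garg, P. Shahkar and V. V. Vazirani. Equitable core imputations for max-flow, MST and $b$-matching games. arXiv:2403.06037.
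- [GTV25] R. R. Gangam, S. Taherijam and V. V. Vazirani. On the core of the $b$-matching game. arXiv:2502.01914.
- [Ita78] A. Itai. Two-commodity flow. *Journal of the ACM*, 25, 1978.
- [MN10] J. Massó and A. Neme. On cooperative solutions of a generalized assignment game: limit theorems to the set of competitive equilibria. Working paper, 2010.
- [Owe75] G. Owen. On the core of linear production games. *Mathematical Programming*, 9, 1975.
- [PW15] D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 37, 2015.
- [Sch86] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
- [Sot92] M. Sotomayor. The multiple partners game. In *Equilibrium and Dynamics*, 1992.
- [SS71] L. S. Shapley and M. Shubik. The assignment game I: The core. *International Journal of Game Theory*, 1, 1971.
- [SV25] L. Sanità and L. Verberk. A note on the core of 2-matching games. Preprint, 2025.
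- [SZ84] D. Samet and E. Zemel. On the core and dual set of linear programming games. *Mathematics of Operations Research*, 9, 1984.
- [Vaz22] V. V. Vazirani. New characterizations of core imputations of matching and $b$-matching games. arXiv:2202.00619.
- [VK05] P. O. Vontobel and R. Koetter. Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes. arXiv:cs/0512078.
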